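# Neural Scaling Laws from One Inequality and One Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

The test loss of a neural network often falls as a power of its size or of the size of its training set. Brill (2024) traced both trends to a percolation model in which the data form Zipf-distributed clusters, each with its own power-law learning curve, and derived model and data scaling laws by approximate calculation. We give short, rigorous proofs of both laws. For model scaling, Hölder's inequality reduces the allocation of capacity to the choice of one integer. For data scaling, a beta integral reduces the loss to a single elementary sum. Each proof covers all scaling regimes at once, including the crossover. We also determine the exact leading constants.

## 1. Introduction

Larger networks and larger datasets lower the test loss at rates well described by power laws (Kaplan et al., 2020; Hoffmann et al., 2022). One explanation is geometric: more resources resolve a function on a low-dimensional manifold more finely (Sharma & Kaplan, 2022; Bahri et al., 2024). Another counts subtasks: more resources reach further into a heavy-tailed list of things to learn (Hutter, 2021; Michaud et al., 2023).

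Brill (2024) combined the two by taking the subtasks to be critical percolation clusters, each approximated like a manifold. The main result of that paper is a pair of laws for the loss against model size and dataset size (its Eqs. 6–11). The model law is derived by equating marginal losses, adopting an ansatz, locating a cutoff by approximate matching, and replacing sums with integrals. The data law uses a second cutoff and replaces random sample counts with their means. The errors in these steps are not estimated.

Later work on the percolation model refers back to this derivation (Brill & Carlson, 2026). Zou et al. (2026) obtain the subtask exponents by short arguments, but they assume how the number of learned subtasks grows with model size, and their data law treats each subtask as either learned or unlearned. Kühn et al. (2026) aggregate a power-law training curve over Zipf-distributed subtasks. We know of no other derivation of Brill's two laws in full.

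In this work, we prove each law from one classical tool. Allocation by Hölder's inequality is standard in quantization theory (Graf & Luschgy, 2000), and Song et al. (2024) studied a related allocation of neurons among subtasks. Our data argument draws on occupancy theory (Karlin, 1967; Gnedin et al., 2007; Decrouez et al., 2018). It uses the accrual function of Ohannessian and Dahleh (2010), and its gamma-function coefficients appear, for fixed counts, in Ohannessian and Dahleh (2012). Our contribution is to show that these tools replace the approximations above and shorten the argument.

Sec. 2 defines the losses, Sec. 3 connects them to percolation, and Sec. 4 states the laws. Appendices A and B contain the complete proofs of the two laws. Appendix C is a supplement that computes leading constants.

## 2. Definitions and Assumptions

### 2.1 Clusters

We use the model of Brill (2024, Appendices D and E). Fix $\alpha>0$ and $\beta=c/D>0$, where $D$ is the cluster dimension and $c$ is a constant of the function approximator. The cluster of rank $k\ge1$ has weight $w_k$. Given $n\ge0$ degrees of freedom (DOF) or training examples, it retains a fraction $\ell(n)$ of its loss:

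$$
w_k=k^{-(1+\alpha)},\qquad \ell(n)=\min\{1,n^{-\beta}\},\qquad \ell(0)=1 .
$$

### 2.2 Losses

A model with $N$ DOF distributes them as well as possible:

$$
\mathcal L_{\rm m}(N)=\inf\Big\{\sum_k w_k\,\ell(n_k)\;:\;n_k\ge0,\ \sum_k n_k=N\Big\}.
$$

A dataset of $\mathcal D$ independent examples is distributed by chance:

$$
\mathcal L_{\rm d}(\mathcal D)=\sum_k w_k\,\mathbb E\,\ell(X_k),\qquad X_k\ \text{distributed as}\ \mathrm{Bin}(\mathcal D,qw_k).
$$

Here $q=1/\zeta(1+\alpha)$ normalizes the weights. Brill uses the continuum normalization $q=\alpha$. Our proofs work for any fixed $q\in(0,1]$, with constants depending on $q$, so they include that choice whenever it defines binomial distributions.

We write $A\asymp B$ if $A/B$ lies between positive constants independent of $N$, $\mathcal D$, and rank, and $A\sim B$ if $A/B\to1$.

## 3. Percolation Model

The input from percolation theory is the critical law for the size $Z$ of the cluster containing a given occupied site,

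$$
\Pr(Z\ge s)\asymp s^{-(\tau-2)}\qquad(s\ge1),
$$

where $2<\tau<3$. On the Bethe lattice, $\tau=5/2$ and $D=4$ (Stauffer & Aharony, 1994).

Grow $M$ clusters independently from root sites, as in Brill's simulations. Each size can be written as $Q(U)$, where $U$ is uniform on $(0,1)$ and

$$
Q(u)=\max\{s\in\mathbb N:\Pr(Z\ge s)\ge u\}\asymp u^{-1/(\tau-2)}.
$$

The order statistics of $M$ uniform variables are jointly distributed as $E_k/E_{M+1}$, where $E_k$ are the partial sums of independent unit exponentials (Feller, 1971, Ch. III). By the strong law, $E_k\asymp k$ almost surely. In this representation, the $k$th largest size is therefore $\asymp(M/k)^{1/(\tau-2)}$, with random constants independent of $k$ and $M$.

A uniformly chosen test site lands in a cluster with probability proportional to its size. This gives the Zipf exponent

$$
\alpha=\frac{3-\tau}{\tau-2},
$$

which is $1$ when $\tau=5/2$. Like Brill, we work from here on with the idealized weights of Sec. 2. We allow every $\alpha>0$.

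## 4. Neural Scaling Laws

### 4.1 Model Scaling

Once we know which clusters are learned, Hölder's inequality says how to divide the DOF among them. The learned clusters must be the largest ones, so only their number remains to be chosen.

Set $b=(\beta-\alpha)/(1+\beta)$. Define Brill's break rank $k_{\rm br}>1$ by

$$
N=k_{\rm br}\int_{1/k_{\rm br}}^1t^{\,b-1}\,dt . \tag{1}
$$

This reads $bN=k_{\rm br}(1-k_{\rm br}^{-b})$ for $b\ne0$, and $N=k_{\rm br}\ln k_{\rm br}$ for $b=0$.

**Theorem 1.** *For every $N\ge2$, an optimal allocation exists. Every optimal allocation has the form*

$$
n_k=\begin{cases}a\,k^{\,b-1},&k\le K,\\[2pt] 0,&k>K,\end{cases} \tag{2}
$$

*where $a$ normalizes the total to $N$ and $K\asymp k_{\rm br}$. Moreover,*

$$
\mathcal L_{\rm m}(N)\asymp\Big(\frac N{k_{\rm br}}+\frac1\alpha\Big)k_{\rm br}^{-\alpha}. \tag{3}
$$

*The implied constants depend only on $\alpha$ and $\beta$, and are uniform on compact sets of positive parameters.*

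The proof is in Appendix A.

### 4.2 Data Scaling

Set $\gamma=\alpha/(1+\alpha)$. Up to constant factors, a test point lies in a cluster of frequency at most $x$ with probability $x^\gamma$. That frequency therefore behaves like a beta random variable, and the number of training examples in the cluster like a beta-binomial one. The latter distribution is explicit.

**Theorem 2.** *For every integer $\mathcal D\ge\max\{1,1/\alpha\}$,*

$$
\mathcal L_{\rm d}(\mathcal D)\asymp
\begin{cases}
\dfrac{\alpha^{-\gamma-1}}{1-\gamma/\beta}\,\mathcal D^{-\gamma}+\dfrac{\alpha^{-\beta-1}}{1-\beta/\gamma}\,\mathcal D^{-\beta},&\beta\ne\gamma,\\[12pt]
\alpha^{-\beta-1}\big(1+\beta\ln\alpha+\beta\ln\mathcal D\big)\,\mathcal D^{-\beta},&\beta=\gamma.
\end{cases} \tag{4}
$$

*The implied constants depend only on $\alpha$. In particular, they are uniform in $\beta$.*

The proof is in Appendix B.

### 4.3 Scaling Regimes

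Eqs. 2–4 are Brill's formulas. They give the model exponent $\min\{\alpha,\beta\}$ and the data exponent $\min\{\gamma,\beta\}$, with logarithmic corrections at equality. Brill states the losses up to an overall factor. The next result shows that this factor tends to a constant.

**Proposition 3.** *Fix $\alpha,\beta>0$ and put $\nu=(1+\beta)^{1/\beta}$. As $N\to\infty$ and $\mathcal D\to\infty$, the following asymptotics hold. Consequently, the ratio of the two sides of Eq. 3, and that of Eq. 4, each converges to a positive limit.*

| Regime | $k_{\rm br}\sim$ | $K\sim$ | $\mathcal L_{\rm m}\sim$ |
|---|---|---|---|
| $\beta>\alpha$ | $bN$ | $bN/\nu$ | $\big(\frac1\alpha+\frac1{\beta-\alpha}\big)(bN/\nu)^{-\alpha}$ |
| $\beta=\alpha$ | $N/\ln N$ | $N/(\nu\ln N)$ | $N^{-\alpha}(\ln N)^{1+\alpha}$ |
| $\beta<\alpha$ | $(-bN)^{1/(1-b)}$ | $\big(\frac{N}{\nu\zeta(1-b)}\big)^{1/(1-b)}$ | $\zeta(1-b)^{1+\beta}N^{-\beta}$ |

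| Regime | $\mathcal L_{\rm d}\sim$ |
|---|---|
| $\beta>\gamma$ | $\frac1{1+\alpha}\Big(\sum_{j\ge0}\ell(j)\frac{\Gamma(j+\gamma)}{j!}\Big)(q\mathcal D)^{-\gamma}$ |
| $\beta=\gamma$ | $\frac1{1+\alpha}(q\mathcal D)^{-\gamma}\ln\mathcal D$ |
| $\beta<\gamma$ | $\zeta\big((1+\alpha)(1-\beta)\big)(q\mathcal D)^{-\beta}$ |

The proof is in Appendix C.

## 5. Discussion

### 5.1 Comparison with the Original Derivation

The model law needs no ansatz, because Eq. 2 is the equality case of Hölder's inequality. This also establishes global optimality, which equal marginal losses cannot do alone, since $\ell$ is not convex. The data law needs no break rank and no concentration estimate. Unseen clusters are the $j=0$ term of the same sum that accounts for all the others. Neither proof splits into regimes.

The constant factors in the theorems cannot be removed. The last learned cluster receives asymptotically $\nu>1$ DOF, where the original matching condition assigns it one. For $\beta<\alpha$, the ratio of the two sides of Eq. 3 tends to $\big(|b|\,\zeta(1+|b|)\big)^{1+\beta}>1$. This is about $1.32$ at the values $\alpha=1$, $\beta=1/2$ used in Brill's experiments.

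### 5.2 Scope

The percolation exponents, the idealized Zipf weights, and the single-cluster curve $\ell$ are inputs here, as they are in the original derivation. Our theorems concern that model and do not assert that trained networks attain its optimum. In the supercritical picture of one dominant cluster, the loss is $\ell$ itself. Brill left a detailed treatment of the subcritical cutoff open, and we do not address it.

## Impact Statement

This paper simplifies the mathematics of an existing theoretical model. We expect no direct societal consequences.

## References

Bahri, Y., Dyer, E., Kaplan, J., Lee, J., and Sharma, U. Explaining neural scaling laws. *PNAS*, 121, 2024.

Brill, A. Neural scaling laws rooted in the data distribution. arXiv:2412.07942, 2024.

Brill, A. and Carlson, T. I. Critical percolation as a synthetic data model for interpretability. arXiv:2606.20347, 2026.

Decrouez, G., Grabchak, M., and Paris, Q. Finite sample properties of the mean occupancy counts and probabilities. *Bernoulli*, 24, 2018. arXiv:1601.06537.

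Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

Gnedin, A., Hansen, B., and Pitman, J. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probability Surveys*, 4, 2007.

Graf, S. and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

Hoffmann, J., et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.

Hutter, M. Learning curve theory. arXiv:2102.04074, 2021.

Kaplan, J., et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

Karlin, S. Central limit theorems for certain infinite urn schemes. *Journal of Mathematics and Mechanics*, 17, 1967.

Kühn, M., Thelge, Y., and Rosenow, B. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341, 2026.

Michaud, E. J., Liu, Z., Girit, U., and Tegmark, M. The quantization model of neural scaling. *NeurIPS*, 2023.

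Mitzenmacher, M. and Upfal, E. *Probability and Computing*. Cambridge University Press, 2005.

Ohannessian, M. I. and Dahleh, M. A. Distribution-dependent performance of the Good–Turing estimator for the missing mass. *MTNS*, 2010.

Ohannessian, M. I. and Dahleh, M. A. Rare probability estimation under regularly varying heavy tails. *COLT*, 2012.

Sharma, U. and Kaplan, J. Scaling laws from the data manifold dimension. *JMLR*, 23, 2022.

Song, J., Liu, Z., Tegmark, M., and Gore, J. A resource model for neural scaling law. arXiv:2402.05164, 2024.

Stauffer, D. and Aharony, A. *Introduction to Percolation Theory*. Taylor & Francis, 1994.

Zou, J., Gong, Z., Su, Y., Tang, H., and Liu, Y. Effective frontiers: a unification of neural scaling laws. arXiv:2602.02593, 2026.

## Appendix A. Model Scaling

We prove Theorem 1. Put $r=1-b=(1+\alpha)/(1+\beta)$, so that $w_k^{1/(1+\beta)}=k^{-r}$. For integers $j\ge0$, define

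$$
S_j=\sum_{k\le j}k^{-r},\qquad T_j=\sum_{k>j}w_k,\qquad F(j)=N^{-\beta}S_j^{1+\beta}+T_j .
$$

**Allocation.** Take any allocation, and let $K<N$ be the number of clusters with $n_k>1$. Only these clusters reduce the loss. Permuting them into ranks $1,\dots,K$, in order, increases their weights, so it strictly lowers the loss unless they are already there. Once they are there, Hölder's inequality gives

$$
S_K=\sum_{k\le K}\big(w_kn_k^{-\beta}\big)^{\frac1{1+\beta}}\,n_k^{\frac\beta{1+\beta}}
\le\Big(\sum_{k\le K}w_kn_k^{-\beta}\Big)^{\frac1{1+\beta}}N^{\frac\beta{1+\beta}} .
$$

Thus the loss is at least $F(K)$. For $K\ge1$, equality forces $n_k=Nk^{-r}/S_K$ for $k\le K$, which uses the entire budget.

Conversely, for any $j\ge1$, assigning $Nk^{-r}/S_j$ to each $k\le j$ gives loss at most $F(j)$, because $\ell(n)\le n^{-\beta}$. Also $F(1)<F(0)$. Hence $\mathcal L_{\rm m}(N)=\min_jF(j)$ is attained at some $1\le j<N$, and every optimal allocation has the form of Eq. 2, with $K$ minimizing $F$.

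**Break rank.** Let $\nu=(1+\beta)^{1/\beta}$. By the mean value theorem, for some $\xi\in(S_{j-1},S_j)$,

$$
F(j)-F(j-1)=(1+\beta)(\xi/N)^\beta j^{-r}-w_j=w_j\big[(\nu j^r\xi/N)^\beta-1\big].
$$

This is nonpositive at $j=K$ and nonnegative at $j=K+1$, so

$$
\nu K^rS_{K-1}\le N\le\nu(K+1)^rS_{K+1}. \tag{5}
$$

Since $S_{K+1}\le2S_K$, the last allocation $n_K=N/(K^rS_K)$ satisfies $1<n_K\le2^{r+1}\nu$.

Eq. 1 says that $N=H(k_{\rm br})$, where

$$
H(x)=x\int_{1/x}^1t^{-r}\,dt=x^r\int_1^xt^{-r}\,dt .
$$

The second expression gives $H(K+1)\asymp K^rS_K\asymp N$. The first shows that $H(x)/x$ increases from $0$, so $k_{\rm br}$ is well defined and $y/x\le H(y)/H(x)$ for $y\ge x>1$. Therefore $k_{\rm br}\asymp K+1\asymp K$.

**Loss.** Substituting $S_K=N/(K^rn_K)$ into $F(K)$ gives

$$
\mathcal L_{\rm m}(N)=n_K^{-1-\beta}\,NK^{-1-\alpha}+T_K . \tag{6}
$$

Eq. 3 follows from $n_K\asymp1$, $T_K\asymp K^{-\alpha}/\alpha$, and $K\asymp k_{\rm br}$. Every constant used can be taken continuous in $(\alpha,\beta)$. ∎

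## Appendix B. Data Scaling

We prove Theorem 2. Let $\phi(p)=\mathbb E\,\ell(\mathrm{Bin}(\mathcal D,p))$, so that $\mathcal L_{\rm d}=\sum_kw_k\phi(qw_k)$. The function $\phi$ is continuous and nonincreasing on $[0,1]$, with $\phi(0)=1$.

**Comparison.** For $0<x\le1$, the clusters with $qw_k\le x$ are those of rank at least $\lceil(q/x)^{1/(1+\alpha)}\rceil$. Their total weight is therefore

$$
G(x):=\sum_{k:\,qw_k\le x}w_k\asymp x^\gamma .
$$

For $0<t<1$, the set $\{p:\phi(p)\ge t\}$ is an interval $[0,x_t]$. Integrating over the level $t$,

$$
\mathcal L_{\rm d}=\int_0^1G(x_t)\,dt\;\asymp\;\int_0^1x_t^\gamma\,dt=\int_0^1\phi(p)\,\gamma p^{\gamma-1}\,dp=:J. \tag{7}
$$

**Evaluation.** Euler's beta integral gives

$$
J=\gamma\sum_{j=0}^{\mathcal D}\ell(j)\binom{\mathcal D}{j}\int_0^1p^{j+\gamma-1}(1-p)^{\mathcal D-j}\,dp
=\frac{\gamma\,\mathcal D!}{\Gamma(\mathcal D+1+\gamma)}\sum_{j=0}^{\mathcal D}\ell(j)\frac{\Gamma(j+\gamma)}{j!}. \tag{8}
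$$

Put $f(t)=\ell(t)t^{\gamma-1}$, which is decreasing and has $\int_0^1f=1/\gamma$. The standard ratio $\Gamma(j+x)/\Gamma(j)\sim j^x$ and the integral test give

$$
J\asymp\mathcal D^{-\gamma}\Big(1+\sum_{j=1}^{\mathcal D}f(j)\Big)\asymp\mathcal D^{-\gamma}\int_0^{\mathcal D}f(t)\,dt .
$$

Because $f$ decreases, changing the upper limit to $\alpha\mathcal D$ multiplies the integral by a factor between $1$ and $\alpha$. Hence

$$
\mathcal L_{\rm d}\asymp\frac{(\alpha\mathcal D)^{-\gamma}}{1+\alpha}\Big(\frac1\gamma+\int_1^{\alpha\mathcal D}t^{\gamma-\beta-1}\,dt\Big),
$$

which is exactly the right side of Eq. 4. No constant in these comparisons depends on $\beta$. ∎

## Appendix C. Leading Constants

We prove Proposition 3. Theorems 1 and 2 do not depend on this appendix.

**Model scaling.** Eq. 5 forces $K\to\infty$ as $N\to\infty$. Since $|S_{K\pm1}-S_K|\le S_K/K$, it also gives $n_K\to\nu$. With $T_K\sim K^{-\alpha}/\alpha$ and Eq. 6,

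$$
N\sim\nu K^{1-b}S_K,\qquad \mathcal L_{\rm m}\sim\Big(\nu^{-1-\beta}\frac NK+\frac1\alpha\Big)K^{-\alpha}.
$$

For $b>0$, $b=0$, and $b<0$, respectively, $S_K$ is asymptotic to $K^b/b$, $\ln K$, and $\zeta(1-b)$. Solving the first relation gives the column for $K$.

If $b>0$, then $\nu^{-1-\beta}N/K\to1/(\beta-\alpha)$. If $b\le0$, then $N/K\to\infty$, so $T_K$ is negligible and $\mathcal L_{\rm m}\sim N^{-\beta}S_K^{1+\beta}$. This gives the column for the loss.

Eq. 1 gives the column for $k_{\rm br}$ directly. In the three regimes, the right side of Eq. 3 is then asymptotic to

$$
\Big(\frac1b+\frac1\alpha\Big)(bN)^{-\alpha},\qquad N^{-\alpha}(\ln N)^{1+\alpha},\qquad |b|^{-1-\beta}N^{-\beta},
$$

so the ratio in Eq. 3 converges.

**Data scaling.** Let $X$ have distribution $\mathrm{Bin}(\mathcal D,p)$ and mean $\mu=\mathcal Dp>0$. Chernoff's bound states that $\Pr(X\le(1-\varepsilon)\mu)\le e^{-\varepsilon^2\mu/2}$ for $0<\varepsilon<1$ (Mitzenmacher & Upfal, 2005, Theorem 4.5). Together with $\ell(j)\ge(1+j)^{-\beta}$ and Jensen's inequality, it gives

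$$
(1+\mu)^{-\beta}\le\phi(p)\le\big((1-\varepsilon)\mu\big)^{-\beta}+e^{-\varepsilon^2\mu/2}.
$$

Thus $\mu^\beta\phi(p)$ is uniformly bounded and tends to $1$ as $\mu\to\infty$.

If $\beta<\gamma$, then $\sum_kw_k^{1-\beta}$ converges, and dominated convergence gives

$$
(q\mathcal D)^\beta\mathcal L_{\rm d}\to\sum_kw_k^{1-\beta}=\zeta\big((1+\alpha)(1-\beta)\big).
$$

If $\beta\ge\gamma$, fix $0<\delta<1$. In Eq. 7, the levels $t\le\phi(\delta)$ contribute $O(\mathcal D^{-\beta})=o(J)$ to both integrals. All other levels have $x_t<\delta$, and $G(x)\sim\alpha^{-1}(x/q)^\gamma$ as $x\to0$. Letting $\mathcal D\to\infty$ and then $\delta\to0$ gives $\mathcal L_{\rm d}\sim\alpha^{-1}q^{-\gamma}J$.

In Eq. 8, the prefactor is asymptotic to $\gamma\mathcal D^{-\gamma}$. The sum converges if $\beta>\gamma$ and is asymptotic to $\ln\mathcal D$ if $\beta=\gamma$. This gives the remaining two entries. In every regime, the entry is a positive multiple of the leading term of Eq. 4, so that ratio converges as well. ∎
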